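\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cx}{\leq_{\rm cx}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}
\title{Minimizing the externalities of a LCFS-PR $M/G/1$ queue\\ in the convex order under workload constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A customer who joins a stable LCFS-PR $M/G/1$ queue delays everyone who is already there. The total delay, called the externalities, has a law which depends on the remaining service times of those customers. Jacobovic and Levering minimized its variance, given the total workload, for some parameters, and conjectured a solution for the others. We prove their conjecture, find all minimizers, and show that each of them minimizes the expectation of every convex function of the externalities. More generally, we construct a minimizer in the convex order under any consistent combination of two kinds of constraints: bounded intervals for the workloads which the customers found on arrival, and lower bounds, depending only on the block length, on the work of blocks of consecutive customers. The minimizer depends on neither the arrival rate nor the service distribution. We also determine when the combinatorial problem of Jacobovic and Levering has the same value as their continuous one, and show that the largest ratio of the two values is $10/9$.
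\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2010):} 60K25, 60E15, 90C25, 90C27.

\section{Introduction}\label{sec: introduction}

\subsection{Externalities and their variability}
Joining a queue imposes waiting on other people. Since Naor \cite{Naor}, this cost has been the standard reason for charging admission tolls. The \textit{externalities} of a tagged customer make it precise: they are the total time that the others would gain if his service demand were zero. Their mean and distribution have been studied in \cite{HR,JM,JLB}.

A toll equal to the mean externalities is a prediction of a random cost, so one would like to know how far the cost may be from it. Jacobovic and Levering \cite{JL} posed this question for a manager with partial knowledge of the state of the queue, and measured the error by the variance. We study the same question for all convex measures of the error at once, and for a larger class of information schemes.

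\subsection{The LCFS-PR $M/G/1$ model}
Customers arrive at a single server according to a Poisson process with rate $\lambda$. Their service demands are iid, independent of the arrivals, with distribution $F(\cdot)$ and moments $\mu_1,\mu_2$. We assume throughout that $\rho\equiv\lambda\mu_1\in(0,1)$, and statements about variances also assume that $\mu_2<\infty$. The discipline is preemptive-resume last-come, first-served (LCFS-PR).

At time zero, a customer $c$ with demand $x>0$ finds $N\equiv n+1\geq2$ customers $c_1,\ldots,c_{n+1}$, listed in order of arrival, with remaining service times $v_1,\ldots,v_{n+1}$. Write $\bv\equiv(v_1,\ldots,v_n)$ and
\[
s_0\equiv0\,,\qquad s_i\equiv v_1+\ldots+v_i\,,\qquad W\equiv s_n+v_{n+1}\,.
\]
Under LCFS-PR, $s_i$ is the workload which $c_{i+1}$ found when he arrived.

Let $T(u)$ be the time needed to clear an initial amount $u$ of work together with all work arriving in the meantime. It is classical that $T(\cdot)$ is nondecreasing with stationary independent increments, and that $T(u)-u$ is distributed as the sum of a Poisson$(\lambda u)$ number of independent copies of the busy period $B$. Customer $c_{i+1}$ leaves at time $T(W-s_i+x)$, and without $c$ he would leave at time $T(W-s_i)$. So the externalities of $c$ are
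\begin{equation}\label{eq: externalities}
\cE(\bv)\equiv\sum_{i=0}^n\left[T(W-s_i+x)-T(W-s_i)\right]\,.
\end{equation}
Their law does not depend on $v_{n+1}$. We use \eqref{eq: externalities} as the definition also in the limiting cases where some $v_i$ vanish. A decomposition of the externalities and formulae for their moments are due to Jacobovic, Levering and Boxma \cite{JLB}. In our notation (see Lemma \ref{lem: load}),
\begin{equation}\label{eq: moments}
E\cE(\bv)=\frac{Nx}{1-\rho}\,,\qquad \Var\cE(\bv)=\frac{\lambda\mu_2}{(1-\rho)^3}\left[Nx+2f(\bv)\right]\,,
\end{equation}
where
\begin{equation}\label{eq: f}
f(\bv)\equiv\sum_{1\leq k\leq l\leq n}\Big(x-\sum_{i=k}^lv_i\Big)^+=\sum_{j=1}^nf_j(\bv)\,,\qquad f_j(\bv)\equiv\sum_{i=0}^{n-j}\left(x-s_{i+j}+s_i\right)^+\,.
\end{equation}
The moment formulae displayed in \cite{JL} are indexed slightly differently, but $f(\cdot)$ is exactly the objective function of that paper. Its decomposition into the terms $f_j(\cdot)$ also comes from there.

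\subsection{Problem statement}
The manager of \cite{JL} knows $n$, $x$ and $w=s_n$. For $0<w<nx$, the smallest variance consistent with this knowledge is found from the \textit{continuous minimization}
\begin{equation}\label{opt: continuous}
\min_{\bv\in\Lambda}f(\bv)\,,\qquad\Lambda\equiv\left\{\bv\in\mathbb{R}^n_+\ ;\ s_n\leq w\right\}\,.
\end{equation}
Put $m\equiv\lfloor w/x\rfloor$ and $r\equiv w-mx$. Theorems 2 and 3 of \cite{JL} solve \eqref{opt: continuous} when
\begin{equation}\label{eq: known}
r=0\qquad\text{or}\qquad\left\lceil\frac{N}{m+1}\right\rceil=\left\lceil\frac{N}{m+2}\right\rceil\qquad\text{or}\qquad\left\lfloor\frac{N}{m+1}\right\rfloor=\left\lfloor\frac{N}{m+2}\right\rfloor\,,
\end{equation}
and Conjecture 1 there proposes a solution in general. If $r>0$ and $N\geq(m+1)(m+2)$, then none of these conditions holds.

We strengthen this problem in two ways. First, the manager may know more. Given real numbers $a_i\leq b_i$ and $\varepsilon_i\geq0$, $1\leq i\leq n$, let
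\begin{equation}\label{eq: Theta}
\Theta\equiv\left\{\bv\in\mathbb{R}_+^n\ ;\ a_i\leq s_i\leq b_i\ \ (1\leq i\leq n)\ ,\ \ s_{i+j}-s_i\geq\varepsilon_j\ \ (0\leq i<i+j\leq n)\right\}\,.
\end{equation}
The first group of constraints describes exact or rounded readings of the workload at arrival epochs. The second says that any $j$ consecutive customers among $c_1,\ldots,c_n$ hold at least $\varepsilon_j$ units of work. The choice $a_i=\varepsilon_i=0$, $b_i=w$ gives $\Theta=\Lambda$.

Second, we replace the variance by the convex order. For integrable $X$ and $Y$, write $X\cx Y$ if $E\varphi(X)\leq E\varphi(Y)$ for every convex $\varphi:\mathbb{R}\to\mathbb{R}$, the value $+\infty$ being allowed \cite{SS}. We look for $\bv^*\in\Theta$ such that
\begin{equation}\label{opt: convex}
\cE(\bv^*)\cx\cE(\bv)\qquad\text{for every }\bv\in\Theta\,.
\end{equation}
Such a vector gives sharp lower bounds on the variance, the mean absolute prediction error, the exponential moments and the expected overshoot of any toll. Since the convex order is only partial, the existence of $\bv^*$ is part of the question.

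\subsection{Combinatorial version}
For $0<w<nx$, let $\Upsilon\subseteq\Lambda$ consist of the rearrangements of the vector $(x,\ldots,x,r,0,\ldots,0)$ in which $x$ appears $m$ times. Theorem 1 of \cite{JL} constructs optimal solutions of the \textit{combinatorial minimization}
\begin{equation}\label{opt: combinatorial}
\min_{\bv\in\Upsilon}f(\bv)\,.
\end{equation}
Example 1 there shows that they need not solve \eqref{opt: continuous}. We ask when they do, and how much is lost when they do not.

\subsection{Additional related literature}
The closest work is \cite{JL}. Its authors also treat this information scheme in the journal article \cite{JL2}. We have not consulted the full text of that article, and our comparisons and theorem numbers refer to \cite{JL}.

The function $f(\cdot)$ is the energy of the points $s_0,\ldots,s_n$ for the triangular kernel $(x-|s-t|)^+$. The analogue of \eqref{opt: continuous} for probability measures, rather than $N$ points of equal weight, appears in optimal design \cite{ZDP}. One may also view the $s_i$ as starting times of jobs of length $x$. For a given convex cost of the load, scheduling such jobs within time windows is solvable in polynomial time \cite{SK}. Here we need one solution for all convex costs, and it must also obey the spacing constraints in \eqref{eq: Theta}.

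Several known ideas enter the proofs. A taut string in a tube minimizes all convex functionals of its increments \cite{Veinott,KSS}, and there is an integer theory of such universal minimizers \cite{FM}. Comparing the solution of an obstacle problem with its own translates is a classical way to bound its gradient, cf.\ \cite{BS}. Rounding partial sums with a common shift is a standard device in integer programming, see, e.g., \cite{BTV}. Finally, the first part of Lemma \ref{lem: order} is a continuous-time form of the Marshall--Proschan inequality \cite{MP} for weighted sums of exchangeable random variables.

\subsection{Contribution and paper organization}
Section \ref{sec: convex} contains the main result. It solves \eqref{opt: convex} for every nonempty $\Theta$ of the form \eqref{eq: Theta} and characterizes all solutions. The construction uses one taut string on each lattice $u+x\mathbb{Z}$, and the key step is that these strings fit together into a single feasible vector.

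Section \ref{sec: continuous} gives the value and the whole optimal set of \eqref{opt: continuous} without assumption \eqref{eq: known}, which proves the conjecture of \cite{JL}. It also gives the exact range of the variance when $s_n$ and a common lower bound on $v_1,\ldots,v_n$ are known. Section \ref{sec: combinatorial} answers both questions about \eqref{opt: combinatorial}. Section \ref{sec: limits} shows that \eqref{opt: convex} may have no solution under a common upper bound on the $v_i$, or under lower bounds which vary with $i$.

\section{Minimization in the convex order}\label{sec: convex}
In this section $\Theta$ is a nonempty set of the form \eqref{eq: Theta}. We describe vectors by their counting functions.

\begin{definition}\label{def: counting}
For $\bv\in\mathbb{R}^n_+$ and $t\in\mathbb{R}$, let
\[
G_{\bv}(t)\equiv\left|\{0\leq i\leq n\ ;\ s_i\leq t\}\right|\,,\qquad K_{\bv}(t)\equiv G_{\bv}(t)-G_{\bv}(t-x)\,.
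\]
The lower and upper obstacles of $\Theta$ are $L(t)\equiv\min_{\bv\in\Theta}G_{\bv}(t)$ and $U(t)\equiv\max_{\bv\in\Theta}G_{\bv}(t)$.
\end{definition}

\begin{remark}\label{rem: obstacles}\normalfont
Let $\underline{s}_i$ and $\overline{s}_i$ be the minimum and maximum of $s_i$ over the compact set $\Theta$. Since $G_{\bv}(t)\geq i+1$ if and only if $s_i\leq t$, we have $L(t)=|\{i;\overline{s}_i\leq t\}|$ and $U(t)=|\{i;\underline{s}_i\leq t\}|$. Thus $L$ and $U$ are nondecreasing, right-continuous and integer-valued. Both equal $0$ for $t<0$ and $N$ for $t\geq\overline{s}_n$, and $L(0)\geq1$.
\end{remark}

\begin{definition}\label{def: string}
The string of $\Theta$ is the function $\gamma:\mathbb{R}\to\mathbb{R}$ which satisfies
\begin{equation}\label{eq: string}
\gamma(t)=\min\left\{U(t),\max\left\{L(t),\frac{\gamma(t-x)+\gamma(t+x)}{2}\right\}\right\}\,,\qquad t\in\mathbb{R}\,.
\end{equation}
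Its slope is $\kappa(t)\equiv\gamma(t)-\gamma(t-x)$. In addition, $\bv^*$ is the vector with partial sums
\begin{equation}\label{eq: v*}
s_i^*\equiv\min\{t\ ;\ \gamma(t)\geq i+1\}\,,\qquad0\leq i\leq n\,.
\end{equation}
\end{definition}

Lemma \ref{lem: string} below shows that these objects are well defined. They depend only on $x$ and $\Theta$.

\begin{theorem}\label{thm: main}
Let $x>0$ and let $\Theta$ be a nonempty set of the form \eqref{eq: Theta}. Then $\bv^*\in\Theta$, and the following hold for all $\lambda$ and $F(\cdot)$ with $0<\rho<1$.
\begin{enumerate}
\item For every $1\leq j\leq n$,
\begin{equation}\label{eq: row minimum}
\min_{\bv\in\Theta}f_j(\bv)=f_j(\bv^*)=\int_{\mathbb{R}}\left(\kappa(t)-j\right)^+{\rm d}t\,.
\end{equation}
\item $\cE(\bv^*)\cx\cE(\bv)$ for every $\bv\in\Theta$.
\item For $\bv\in\Theta$, the following are equivalent:
\begin{enumerate}
\item $\bv$ minimizes $f(\cdot)$ over $\Theta$.
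\item $\cE(\bv)\eqd\cE(\bv^*)$.
\item $\lceil\kappa(t)\rceil-1\leq K_{\bv}(t)\leq\lceil\kappa(t)\rceil$ for all $t$, and $G_{\bv}(t)=\gamma(t)$ whenever $\lceil\kappa(t)\rceil\neq\lceil\kappa(t+x)\rceil$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In particular, all minimizers of the variance over $\Theta$ yield the same law of the externalities, and each of them solves \eqref{opt: convex}. The theorem itself does not require $\mu_2<\infty$.

\subsection{Implementation of Theorem \ref{thm: main}}\label{subsec: implementation}
The obstacles are found by a forward and a backward pass. Namely, $\underline{s}_0=\overline{s}_0=0$ and, for $1\leq i\leq n$,
\[
\underline{s}_i=\max\Big\{a_i,\max_{1\leq j\leq i}(\underline{s}_{i-j}+\varepsilon_j)\Big\}\,,\qquad
\overline{s}_i=\min\Big\{b_i,\min_{1\leq j\leq n-i}(\overline{s}_{i+j}-\varepsilon_j)\Big\}\,,
\]
where an empty minimum is $+\infty$. Indeed, the two sequences given by these recursions enclose every feasible sequence. As $\Theta\neq\emptyset$, it follows that they are feasible themselves.

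Equation \eqref{eq: string} only links points of the same lattice $u+x\mathbb{Z}$, $0\leq u<x$. On such a lattice, consider the taut string problem
\begin{equation}\label{eq: lattice}
\min\Big\{\sum_{k\in\mathbb{Z}}(g_k-g_{k-1})^2\ ;\ L(u+kx)\leq g_k\leq U(u+kx)\ \text{ for all }k\Big\}\,.
\end{equation}
By Remark \ref{rem: obstacles}, it has finitely many free variables and finitely many nonzero terms, so a minimizer exists. A minimizer is optimal in each variable separately, which says precisely that $\gamma(u+kx)\equiv g_k$ satisfies \eqref{eq: string}.

The residues modulo $x$ of the numbers $\underline{s}_i,\overline{s}_i$ cut $[0,x)$ into at most $2n+1$ intervals, closed on the left and open on the right. On each of them the data of \eqref{eq: lattice} do not depend on $u$. Hence at most $2n+1$ taut strings determine $\gamma$, and $\bv^*$ is then read off from \eqref{eq: v*}.

\subsection{Demonstration}\label{subsec: demonstration}
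Let $n=6$ and $x=10$, and suppose that the manager knows that $s_6=15$ and that every $v_i$ is at least $1$. Then $\underline{s}=(0,1,2,3,4,5,15)$ and $\overline{s}=(0,10,11,12,13,14,15)$. For $0\leq u<10$ we have $\gamma(u-10)=0$ and $\gamma(u+20)=7$. The two values in between are as follows.
\[
\begin{array}{c|cccccc}
u&[0,1)&[1,2)&[2,3)&[3,4)&[4,5)&[5,10)\\\hline
\gamma(u)&1&2&7/3&5/2&3&7/2\\
\gamma(u+10)&4&9/2&14/3&5&6&7
\end{array}
\]
Although each column solves a separate problem, the entries increase when read row by row. They first reach $1,2,\ldots,7$ at the points $0,1,4,10,13,14,15$. Thus $\bv^*=(1,3,6,3,1,1)$. Its values of $f_1,f_2,f_3$ are $45,22,5$ and the other $f_j$ vanish, so the minimum of $f(\cdot)$ is $72$.

\subsection{Proof}
We need three lemmas. The first two translate the convex order into inequalities between the functions $f_j(\cdot)$, and the third shows that the strings on different lattices are compatible. We use \eqref{eq: f} for all integers $j\geq0$, so that $f_0=Nx$ and $f_j=0$ for $j>n$.

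\begin{lemma}\label{lem: load}
Let $\bv\in\mathbb{R}^n_+$, and for $1\leq k\leq N$ let $\ell_k(\bv)$ be the Lebesgue measure of $\{t;K_{\bv}(t)=k\}$. If $T_1,\ldots,T_N$ are independent copies of $T$, then
\begin{equation}\label{eq: decomposition}
\cE(\bv)\eqd\sum_{k=1}^Nk\,T_k\left(\ell_k(\bv)\right)\,.
\end{equation}
Moreover, for every integer $j\geq0$,
\begin{equation}\label{eq: stop loss}
f_j(\bv)=\int_{\mathbb{R}}\left(K_{\bv}(t)-j\right)^+{\rm d}t\,.
\end{equation}
\end{lemma}

\begin{proof}
$K_{\bv}(t)$ is the number of intervals $I_i\equiv[s_i,s_i+x)$, $0\leq i\leq n$, which contain $t$. The $i$-th term of \eqref{eq: externalities} is the increment of $T$ over the image of $I_i$ under the reflection $t\mapsto W+x-t$. Cut the line at all endpoints and group the pieces according to the number of intervals which cover them. Since the increments of $T$ are stationary and independent, this gives \eqref{eq: decomposition}.

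The indices $i$ with $t\in I_i$ are consecutive. Hence exactly $(K_{\bv}(t)-j)^+$ indices $i$ satisfy $t\in I_i\cap I_{i+j}$. This intersection has length $(x-s_{i+j}+s_i)^+$, and integration gives \eqref{eq: stop loss}.
\end{proof}

Let $\psi(k)\equiv k(k-1)/2$. Summing \eqref{eq: stop loss} over $j\geq1$, and taking second differences in $j$, we get respectively
\begin{equation}\label{eq: psi}
f(\bv)=\int_{\mathbb{R}}\psi\left(K_{\bv}(t)\right){\rm d}t\,,\qquad\ell_k(\bv)=f_{k-1}(\bv)-2f_k(\bv)+f_{k+1}(\bv)\,.
\end{equation}
Since $ET(u)=u/(1-\rho)$ and $\Var T(u)=u\lambda\mu_2/(1-\rho)^3$, this also recovers \eqref{eq: moments}.

\begin{lemma}\label{lem: order}
Let $\bv,\bv'\in\mathbb{R}^n_+$.
\begin{enumerate}
\item If $f_j(\bv)\leq f_j(\bv')$ for all $1\leq j\leq n$, then $\cE(\bv)\cx\cE(\bv')$.
\item $\cE(\bv)\eqd\cE(\bv')$ if and only if $f_j(\bv)=f_j(\bv')$ for all $1\leq j\leq n$.
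\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M$ such that $K_{\bv}$ and $K_{\bv'}$ vanish outside $[0,M]$, and let $\xi$ be uniform on $[0,M]$. The variables $K_{\bv}(\xi)$ and $K_{\bv'}(\xi)$ take values in $\{0,\ldots,N\}$ and have the same mean. On this set, a convex function is an affine function plus a nonnegative combination of the functions $(\cdot-j)^+$. Thus, under the assumption of part 1, \eqref{eq: stop loss} gives $K_{\bv}(\xi)\cx K_{\bv'}(\xi)$.

By Strassen's theorem \cite{Strassen}, two laws in convex order have a coupling $(X,X')$ with $E[X'|X]=X$. For such a coupling of our two laws, put $\pi_{kl}\equiv M\,P(X=k,X'=l)$ and $\pi_k\equiv\sum_l\pi_{kl}$. Then
\[
\pi_k=\ell_k(\bv)\quad(k\geq1)\,,\qquad\sum_k\pi_{kl}=\ell_l(\bv')\quad(l\geq1)\,,\qquad\sum_ll\,\pi_{kl}=k\,\pi_k\quad(k\geq0)\,.
\]
Take independent variables $Y_{kl}\eqd T(\pi_{kl})$, $0\leq k,l\leq N$, and let $Y_k\equiv\sum_lY_{kl}$. By \eqref{eq: decomposition},
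\[
\sum_kkY_k\eqd\cE(\bv)\,,\qquad\sum_{k,l}lY_{kl}\eqd\cE(\bv')\,.
\]
For $0\leq u\leq u'$ with $u'>0$, we have $E[T(u)|T(u')]=(u/u')T(u')$. For rational $u/u'$ this follows from the exchangeability of the increments, and the general case follows from the monotonicity of $T$. Consequently,
\[
E\Big[\sum_{k,l}lY_{kl}\ \Big|\ Y_0,\ldots,Y_N\Big]=\sum_{k;\,\pi_k>0}\ \sum_l\frac{l\,\pi_{kl}}{\pi_k}\,Y_k=\sum_kkY_k\,,
\]
and Jensen's inequality proves part 1.

In part 2, sufficiency follows from \eqref{eq: decomposition} and \eqref{eq: psi}. For necessity, note that $\cE(\bv)-Nx$ has a compound Poisson law. Its L\'evy measure is the finite measure $\lambda\sum_k\ell_k(\bv)P(kB\in\cdot\,,B>0)$, and it is determined by the law. If the laws for $\bv$ and $\bv'$ agree, then integrating $y\mapsto y^{{\rm i}\theta}$ against their L\'evy measures gives
\[
E\left[B^{{\rm i}\theta};B>0\right]\sum_{k=1}^N\left[\ell_k(\bv)-\ell_k(\bv')\right]e^{{\rm i}\theta\log k}=0\,,\qquad\theta\in\mathbb{R}\,.
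\]
As $\rho>0$, the first factor is nonzero near $\theta=0$. Exponentials with distinct frequencies are linearly independent on every interval. Hence $\ell_k(\bv)=\ell_k(\bv')$ for all $k$, and \eqref{eq: stop loss} completes the proof.
\end{proof}

\begin{lemma}\label{lem: string}
Equation \eqref{eq: string} has exactly one solution. It is a nondecreasing right-continuous step function with $L\leq\gamma\leq U$, and for every $t$,
\begin{gather}
\gamma(t)>L(t)\ \Rightarrow\ \kappa(t)\leq\kappa(t+x)\,,\qquad\gamma(t)<U(t)\ \Rightarrow\ \kappa(t)\geq\kappa(t+x)\,,\label{eq: contact}\\
\gamma(t+\varepsilon_j)\leq\gamma(t)+j\,,\qquad1\leq j\leq n\,.\label{eq: spacing}
\end{gather}
\end{lemma}

\begin{proof}
Choose one minimizer of \eqref{eq: lattice} for each of the intervals described in Section \ref{subsec: implementation}. This yields a solution which is a right-continuous step function. Any solution lies between $L$ and $U$. By \eqref{eq: string}, it is at most the average of its two lattice neighbours where it exceeds $L$, and at least this average where it is below $U$. This is \eqref{eq: contact}.

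The rest follows from a comparison principle. Let $\gamma$ and $\widetilde\gamma$ be solutions, and let $d,\eta\in\mathbb{R}$ satisfy
\begin{equation}\label{eq: shift}
L(t+d)\leq L(t)+\eta\quad\text{and}\quad U(t+d)\leq U(t)+\eta\qquad\text{for all }t\,.
\end{equation}
We claim that $D(t)\equiv\widetilde\gamma(t+d)-\gamma(t)-\eta\leq0$ for all $t$. This holds for large $|t|$, where both solutions coincide with $L$. Suppose that $D$ is positive somewhere on a lattice $u+x\mathbb{Z}$, and let $t$ be the largest point at which it attains its maximum over that lattice. Then
\[
\widetilde\gamma(t+d)>L(t)+\eta\geq L(t+d)\,,\qquad\gamma(t)<U(t+d)-\eta\leq U(t)\,.
\]
Applying \eqref{eq: contact} to $\widetilde\gamma$ at $t+d$ and to $\gamma$ at $t$, we get $2D(t)\leq D(t-x)+D(t+x)$. But $D(t-x)\leq D(t)$ and $D(t+x)<D(t)$. This contradiction proves the claim.

The choice $d=\eta=0$ gives uniqueness, and the choice $d<0$, $\eta=0$ gives monotonicity. Next, some interval $(t,t+\varepsilon_j]$ contains $j+1$ of the points $s_0,\ldots,s_n$ if and only if $s_{i+j}-s_i<\varepsilon_j$ for some $i$. Thus, for each $\bv\in\mathbb{R}^n_+$ and $1\leq j\leq n$,
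\begin{equation}\label{eq: equivalence}
s_{i+j}-s_i\geq\varepsilon_j\ \text{ for all }0\leq i\leq n-j\quad\Longleftrightarrow\quad G_{\bv}(t+\varepsilon_j)\leq G_{\bv}(t)+j\ \text{ for all }t\,.
\end{equation}
Taking the minimum and the maximum over $\bv\in\Theta$ gives \eqref{eq: shift} with $(d,\eta)=(\varepsilon_j,j)$, and hence \eqref{eq: spacing}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
We begin with feasibility. By Lemma \ref{lem: string} and Remark \ref{rem: obstacles}, the minima in \eqref{eq: v*} exist, $0=s_0^*\leq\ldots\leq s_n^*$, and
\[
G_{\bv^*}(t)=\lfloor\gamma(t)\rfloor\,,\qquad t\in\mathbb{R}\,.
\]
The obstacles are integer-valued, so $L\leq G_{\bv^*}\leq U$. Therefore $a_i\leq\underline{s}_i\leq s_i^*\leq\overline{s}_i\leq b_i$ for $1\leq i\leq n$. Inequality \eqref{eq: spacing} is preserved by taking integer parts, and so \eqref{eq: equivalence} gives the remaining constraints. Thus $\bv^*\in\Theta$.

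Now fix $\bv\in\Theta$ and an integer $j\geq0$, and let $\chi_j(t)\equiv\mathbf{1}\{\kappa(t)>j\}$. The function $H\equiv G_{\bv}-\gamma$ has bounded support, and $K_{\bv}(t)-\kappa(t)=H(t)-H(t-x)$. Using \eqref{eq: stop loss}, the identity $(\kappa-j)^+=\chi_j\cdot(\kappa-j)$ and a shift of the integration variable, we obtain
\begin{align}\label{eq: gap}
f_j(\bv)-\int_{\mathbb{R}}(\kappa(t)-j)^+{\rm d}t
&=\int_{\mathbb{R}}\left[(K_{\bv}(t)-j)^+-\chi_j(t)\left(K_{\bv}(t)-j\right)\right]{\rm d}t\\
&\quad+\int_{\mathbb{R}}\left[\chi_j(t)-\chi_j(t+x)\right]H(t)\,{\rm d}t\,.\nonumber
\end{align}
The first integrand on the right is nonnegative because $\chi_j(t)\in\{0,1\}$. So is the second. Indeed, if $\chi_j(t)>\chi_j(t+x)$, then $\kappa(t)>\kappa(t+x)$, so that $\gamma(t)=L(t)$ by \eqref{eq: contact} and $H(t)\geq0$. If $\chi_j(t)<\chi_j(t+x)$, then in the same way $\gamma(t)=U(t)$ and $H(t)\leq0$.

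Both integrands are right-continuous step functions, so \eqref{eq: gap} is zero if and only if they vanish identically. Note that $\kappa\geq0$ and $\chi_j=\mathbf{1}\{\lceil\kappa\rceil>j\}$. The first integrand vanishes at $t$ for all $j\geq0$ if and only if $K_{\bv}(t)\geq j$ for $j<\lceil\kappa(t)\rceil$ and $K_{\bv}(t)\leq j$ for $j\geq\lceil\kappa(t)\rceil$. The second vanishes at $t$ for all $j\geq0$ if and only if $H(t)=0$ or $\lceil\kappa(t)\rceil=\lceil\kappa(t+x)\rceil$. Hence \eqref{eq: gap} is zero for all $j\geq0$ if and only if $\bv$ satisfies (c).

The vector $\bv^*$ satisfies (c). The integer $K_{\bv^*}(t)=\lfloor\gamma(t)\rfloor-\lfloor\gamma(t-x)\rfloor$ differs from $\kappa(t)$ by less than one, which gives the first condition. If $\kappa(t)\neq\kappa(t+x)$, then $\gamma(t)\in\{L(t),U(t)\}$ by \eqref{eq: contact}. So $\gamma(t)$ is an integer, which gives the second condition.

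This proves part 1, and part 2 follows from Lemma \ref{lem: order}. By part 1, statement (a) holds if and only if $f_j(\bv)=f_j(\bv^*)$ for all $1\leq j\leq n$. These equalities are equivalent to (b) by Lemma \ref{lem: order}. They are also equivalent to (c), because for $j=0$ and $j>n$ equality is automatic.
\end{proof}

\section{Continuous minimization}\label{sec: continuous}

\subsection{When only the total workload is known}
For $\Theta=\Lambda$ the optimal set has an explicit description. Call a tuple $\Delta$ of nonnegative integers \textit{balanced} if its entries differ by at most one, and write $\Psi(\Delta)\equiv\sum_k\psi(\Delta_k)$. If two entries differ by two or more, then moving a unit from the larger to the smaller decreases $\Psi$. So among the $p$-tuples with sum $N$, the minimizers of $\Psi$ are exactly the balanced ones. The minimum, denoted by $h(p,N)$ in \cite{JL}, is
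\[
h_p\equiv qN-\frac{pq(q+1)}{2}\,,\qquad q\equiv\left\lfloor\frac Np\right\rfloor\,.
\]

\begin{definition}
For $0\leq k\leq n$, let $\cB_k$ be the set of vectors in $\{0,1\}^n$ with exactly $k$ ones, whose positions $i_1<\ldots<i_k$ are such that the tuple of $k+1$ gaps $(i_1,i_2-i_1,\ldots,N-i_k)$ is balanced. In particular, $\cB_0=\{\boldsymbol{0}\}$.
\end{definition}

\begin{theorem}\label{thm: continuous}
Let $0<w<nx$, $m=\lfloor w/x\rfloor$ and $r=w-mx$. Then
\begin{align}
\min_{\bv\in\Lambda}f(\bv)&=(x-r)h_{m+1}+rh_{m+2}\,,\label{eq: value}\\
\arg\min_{\bv\in\Lambda}f(\bv)&=(x-r)\Conv(\cB_m)+r\Conv(\cB_{m+1})\,.\label{eq: argmin}
\end{align}
Every $\bv$ in this set satisfies $\cE(\bv)\cx\cE(\bv')$ for all $\bv'\in\Lambda$, and
\begin{equation}\label{eq: law}
\cE(\bv)\eqd\sum_{k=0}^m\Delta_kT_k(x-r)+\sum_{k=0}^{m+1}\Delta'_kT'_k(r)\,,
\end{equation}
where $\Delta$ and $\Delta'$ are balanced tuples with sum $N$, and the $T_k,T_k'$ are independent copies of $T$.
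\end{theorem}

\begin{remark}\normalfont
Conjecture 1 of \cite{JL} asserts that every element of $(x-r)\cB_m+r\cB_{m+1}$ is optimal. Thus \eqref{eq: argmin} proves it, and shows that the convex hull of the conjectured solutions is the whole optimal set. Here we read the two subscripts in the conjecture as in Theorem 3 of \cite{JL}. In the printed conjecture they are interchanged, which makes one of the two sets empty whenever they differ.
\end{remark}

\begin{remark}\normalfont
An optimal vector with all coordinates positive exists if and only if $n\leq2k$, where $k\equiv\lceil w/x\rceil$. If $n>2k$, then all gaps of the vectors which have positive weight in \eqref{eq: argmin} are at least two, and so $v_1=0$. If $n\leq2k$, then the gaps in $\cB_k$ equal one or two, and at least one of them equals one. Every $1\leq i\leq n$ is then a sum of some of the gaps, so the average of the elements of $\cB_k$ has positive coordinates.
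\end{remark}

\begin{proof}[Proof of Theorem \ref{thm: continuous}]
Fix $\bv\in\Lambda$. For $0\leq u<x$, give the index $i\in\{0,\ldots,n\}$ the label $k_i(u)\equiv\lceil(s_i-u)/x\rceil$. The labels are nondecreasing in $i$, we have $k_0(u)=0$, and exactly $K_{\bv}(u+kx)$ indices have label $k$. Since $s_n\leq mx+r$, the labels are at most $m+1$ for $u<r$ and at most $m$ for $u\geq r$. Therefore, by \eqref{eq: psi},
\begin{equation}\label{eq: lower}
f(\bv)=\int_0^x\sum_{k\geq0}\psi\left(K_{\bv}(u+kx)\right){\rm d}u\geq rh_{m+2}+(x-r)h_{m+1}\,.
\end{equation}

For $\bz\in\cB_k$, counting the blocks of zeros gives $f(x\bz)=xh_{k+1}$. A vector in the right-hand side of \eqref{eq: argmin} is a convex combination of elements of $x\cB_m$ and $x\cB_{m+1}$, with total weights $1-r/x$ and $r/x$. Its coordinates sum to $w$, and by the convexity of $f(\cdot)$ it attains the bound \eqref{eq: lower}. This proves \eqref{eq: value} and one inclusion in \eqref{eq: argmin}.

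Conversely, let $\bv$ attain the bound. Then the counts of the labels $0,\ldots,m+1$ are balanced for almost every $u<r$, and those of the labels $0,\ldots,m$ are balanced for almost every $u\geq r$. Since $m+2\leq N$, these counts are positive. So the vector $\bz(u)\equiv(k_i(u)-k_{i-1}(u))_{1\leq i\leq n}$ belongs to $\cB_{m+1}$ in the first case and to $\cB_m$ in the second. As $\int_0^xk_i(u)\,{\rm d}u=s_i$, we have $\bv=\int_0^x\bz(u)\,{\rm d}u$, which proves the other inclusion.

The same description shows that $\ell_l(\bv)=(x-r)|\{k;\Delta_k=l\}|+r|\{k;\Delta'_k=l\}|$ for $l\geq1$, so \eqref{eq: law} follows from \eqref{eq: decomposition}. Minimality in the convex order follows from Theorem \ref{thm: main}.
\end{proof}

\subsection{When a minimal remaining service time is also known}
For $\varepsilon\geq0$ and $w\geq n\varepsilon$, let $\Lambda_\varepsilon\equiv\{\bv\in[\varepsilon,\infty)^n\ ;\ s_n=w\}$. This set has the form \eqref{eq: Theta}. Theorem \ref{thm: main} allows us to minimize each $f_j(\cdot)$ separately, which leads to a closed formula.

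\begin{theorem}\label{thm: epsilon}
Let $\varepsilon\geq0$, $\omega\equiv w-n\varepsilon\geq0$ and $x_j\equiv(x-j\varepsilon)^+$. Let $\bv^*$ be given by Definition \ref{def: string} for $\Theta=\Lambda_\varepsilon$, and let $\bv^\circ\equiv(\varepsilon+\omega,\varepsilon,\ldots,\varepsilon)$. Then
\[
\cE(\bv^*)\cx\cE(\bv)\cx\cE(\bv^\circ)\qquad\text{for every }\bv\in\Lambda_\varepsilon\,,
\]
and $f(\Lambda_\varepsilon)$ is the closed interval with endpoints
\[
f(\bv^*)=\sum_{j=1}^n\sum_{d=0}^{j-1}\left(\left\lfloor\frac{n-d}{j}\right\rfloor x_j-\omega\right)^+\,,\qquad f(\bv^\circ)=\sum_{j=1}^n\left[(n-j)x_j+(x_j-\omega)^+\right]\,.
\]
\end{theorem}

By \eqref{eq: moments}, this gives the exact range of the variance. For the data of Section \ref{subsec: demonstration}, the first formula reads $45+(15+7)+5=72$, as found there.

\begin{proof}
Put $\sigma_i\equiv s_i-i\varepsilon$. Then $\bv\in\Lambda_\varepsilon$ if and only if $0=\sigma_0\leq\ldots\leq\sigma_n=\omega$, and in this case
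\[
f_j(\bv)=\sum_{i=0}^{n-j}\left(x_j-\sigma_{i+j}+\sigma_i\right)^+\,.
\]
Fix $j$. For $0\leq d<j$, there are $q_d\equiv\lfloor(n-d)/j\rfloor$ terms whose index $i$ is congruent to $d$ modulo $j$. Their increments $\sigma_{i+j}-\sigma_i$ telescope to at most $\omega$, so these terms sum to at least $(q_dx_j-\omega)^+$. The sequence $\sigma_i=\min\{\omega,\lfloor i/j\rfloor x_j\}$ gives equality for every $d$. Raising its last term to $\omega$ makes it feasible and does not increase $f_j$. Hence the minimum of $f_j(\cdot)$ is $\sum_d(q_dx_j-\omega)^+$, and Theorem \ref{thm: main} gives the assertions about $\bv^*$.

The convex function $f_j(\cdot)$ attains its maximum at a vertex of the simplex $\Lambda_\varepsilon$, where one coordinate holds all the excess $\omega$. There, each of the $n-j+1$ blocks of length $j$ contributes $(x_j-\omega)^+$ if it contains that coordinate, and $x_j$ otherwise. At least one block contains it, and for $\bv^\circ$ exactly one does. So $\bv^\circ$ maximizes every $f_j(\cdot)$, with the stated value, and Lemma \ref{lem: order} applies. Finally, $f(\Lambda_\varepsilon)$ is an interval because $f(\cdot)$ is continuous and $\Lambda_\varepsilon$ is connected.
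\end{proof}

\section{Combinatorial minimization}\label{sec: combinatorial}
With \eqref{eq: value} at hand, we can measure how well the solutions of \eqref{opt: combinatorial} perform in the continuous problem.

\begin{theorem}\label{thm: combinatorial}
Let $0<w<nx$, $m=\lfloor w/x\rfloor$ and $r=w-mx$.
\begin{enumerate}
\item The minimizations \eqref{opt: continuous} and \eqref{opt: combinatorial} have the same value if and only if
\[
r=0\quad\text{or}\quad m=0\quad\text{or}\quad n\leq2m+2\quad\text{or}\quad n=3m+3\,.
\]
In these cases every solution of \eqref{opt: combinatorial} solves \eqref{opt: convex} with $\Theta=\Lambda$, and in the other cases none does.
\item For all such parameters,
\[
\min_{\bv\in\Upsilon}f(\bv)\leq\frac{10}{9}\,\min_{\bv\in\Lambda}f(\bv)\,,
\]
and equality holds for $n=5$, $w=3x/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, assume that $x=1$. If $r=0$, then $\cB_m\subseteq\Upsilon$ and the two values agree. So let $0<r<1$, and write $p\equiv m+1$ and $f^*\equiv(1-r)h_p+rh_{p+1}$.

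A vector $\bv\in\Upsilon$ is described by two tuples of positive integers with sum $N$. The $p$-tuple $\Delta$ lists the gaps determined by the coordinates equal to one. The $(p+1)$-tuple $\Delta'$ lists the gaps determined by all nonzero coordinates, and it arises by splitting one entry of $\Delta$ in two. Every such pair occurs. There are $\Psi(\Delta)$ blocks which contain no one, and $\Psi(\Delta')$ of them consist of zeros. Thus $f(\bv)=(1-r)\Psi(\Delta)+r\Psi(\Delta')$, that is,
\begin{equation}\label{eq: excess}
f(\bv)-f^*=(1-r)\ex(\Delta)+r\ex(\Delta')\,,
\end{equation}
where $\ex(\Delta)\equiv\Psi(\Delta)-h_p$ and $\ex(\Delta')\equiv\Psi(\Delta')-h_{p+1}$. Each excess is a nonnegative integer, and it vanishes exactly when the tuple is balanced.

\medskip\noindent\textit{Part 1.} We must decide when both tuples can be balanced. For $p=1$ this is always possible. Let $p\geq2$, and let the entry $\alpha+\beta$ be split into $\alpha\leq\beta$. If both tuples are balanced, then every other entry $d$ satisfies $\alpha+\beta-1\leq d\leq\alpha+1$, and so $\beta\leq2$. There are three possibilities:
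\begin{itemize}
\item $(\alpha,\beta)=(1,1)$ and the other entries lie in $\{1,2\}$. This covers $p+1\leq N\leq2p$.
\item $(\alpha,\beta)=(1,2)$ and the other entries equal $2$. Then $N=2p+1$.
\item $(\alpha,\beta)=(2,2)$ and the other entries equal $3$. Then $N=3p+1$.
\end{itemize}
In each of them both tuples are indeed balanced. Since $N\geq p+1$ always holds, this is the stated criterion. The assertion about \eqref{opt: convex} follows from parts 2 and 3 of Theorem \ref{thm: main}.

\medskip\noindent\textit{Part 2.} By part 1, we may assume that $p\geq2$ and $y\equiv N/(p+1)\geq2$. Consider two candidates. In the first, $\Delta$ is balanced and a largest entry $\delta\equiv\lceil N/p\rceil$ is split as evenly as possible; let $e_1\equiv\ex(\Delta')$. In the second, $\Delta'$ is balanced, and its two smallest entries $\alpha\leq\beta$ are adjacent and are merged to form $\Delta$; let $e_2\equiv\ex(\Delta)$. By \eqref{eq: excess}, it suffices to show that
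\[
g\equiv\min\{re_1,(1-r)e_2\}\leq f^*/9\,.
\]

Suppose first that $y<3$, so that $2p+2\leq N\leq3p+2$. For any integer $k_0$, the difference $\psi(k)-\psi(k-k_0)$ is affine in $k$, and $\psi\geq0$ on $\mathbb{Z}$. Hence the excess of a tuple is at most the sum of $\psi(d-k_0)$ over its entries $d$. In the second candidate, $\alpha=2$ and the unmerged entries lie in $\{\beta,\beta+1\}$, so $k_0=\beta$ gives $e_2\leq1$. In the first candidate, either $\delta=3$, or $\delta=4$ and at most two entries of $\Delta$ equal $4$. In both cases all entries of $\Delta'$ lie in $\{2,3\}$, except for at most one which equals $1$ or $4$. So $k_0=2$ gives $e_1\leq1$. Furthermore, $h_{p+1}\geq p+1\geq3$. Since $\psi(k)\geq2k-3$ on $\mathbb{Z}$, also $h_p\geq2N-3p\geq6$. Therefore
\[
f^*\geq6(1-r)+3r\geq9\min\{r,1-r\}\geq9g\,.
\]

Suppose now that $y\geq3$, and let $Q\equiv\lfloor\delta^2/4\rfloor$. The identity $\psi(k+l)=\psi(k)+\psi(l)+kl$ gives $e_1=h_p-Q-h_{p+1}$ and $e_2=h_{p+1}+\alpha\beta-h_p$. A minimum is at most any weighted average, so
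\[
g\leq r(1-r)(e_1+e_2)=r(1-r)(\alpha\beta-Q)\,.
\]
On the other hand, $e_1\geq0$ and $4r(1-r)\leq1$ imply that
\[
f^*\geq h_{p+1}+(1-r)Q\geq r(1-r)\left(4h_{p+1}+Q\right)\,.
\]
It remains to check that $9\alpha\beta\leq4h_{p+1}+10Q$. The two smallest entries have average at most $y$, so $\alpha\beta\leq y^2$. By convexity, $4h_{p+1}\geq2(p+1)y(y-1)\geq\frac43(p+1)y^2$. Also, $\delta\geq(1+1/p)y>3$, which gives $Q\geq\frac{6}{25}\delta^2$. Consequently,
\[
\frac{4h_{p+1}+10Q}{y^2}\geq\frac43(p+1)+\frac{12}{5}\left(1+\frac1p\right)^2\,.
\]
The right-hand side equals $9.4$ for $p=2$ and $9.6$ for $p=3$, and it exceeds $\frac{20}{3}+\frac{12}{5}>9$ for $p\geq4$. This proves the inequality.

Finally, let $n=5$ and $w=3/2$. Then $f^*=(6+3)/2=9/2$. By part 1 and \eqref{eq: excess}, the two values differ by at least $1/2=f^*/9$, so equality holds.
\end{proof}

\section{Limitations and an open problem}\label{sec: limits}
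Theorem \ref{thm: main} allows a common lower bound on the remaining service times. We close by showing that it extends neither to a common upper bound nor to individual lower bounds.

Let $\mu_2<\infty$. For nonnegative $X\cx Y$ with finite second moments,
\[
EY^2-EX^2=2\int_0^\infty\left[E(Y-t)^+-E(X-t)^+\right]{\rm d}t\,,
\]
and the integrand is continuous and nonnegative. So equal variances force $X\eqd Y$. It follows that if a domain contains a least element in the convex order, then all minimizers of $f(\cdot)$ over it yield the same law. By Lemma \ref{lem: order}, they then have the same values $f_1,\ldots,f_n$. This fails in both examples below. Hence neither domain has a least element, for any $\lambda$ and $F(\cdot)$ with $0<\rho<1$ and $\mu_2<\infty$.

\begin{example}\normalfont
Let $n=7$ and $x=5$, with the constraints $s_7=10$ and $0\leq v_i\leq2$. On this domain $f_1=25$ and $f_2=10+v_1+v_7$. The first and last blocks of length three give $f_3\geq2-v_1-v_7$, so $f\geq37$. The vectors $(0,2,2,2,2,2,0)$ and $(1,2,2,1,2,2,0)$ both attain this bound. Their values of $(f_2,f_3)$ are $(10,2)$ and $(11,1)$.
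\end{example}

\begin{example}\normalfont
Let $n=10$ and $x=4$, with the constraints $s_{10}=10$ and $\bv\geq\bv^0\equiv(1,1,1,1,1,4,0,0,0,0)$ coordinatewise. One unit of work is to be added to $\bv^0$. Each coordinate lies in at most six blocks whose sum in $\bv^0$ is below $x$, so $f(\bv)\geq f(\bv^0)-6$. Adding the unit to the third coordinate lowers $(f_1,f_2,f_3,f_4)$ by $(1,2,3,0)$, and adding it to the eighth lowers them by $(1,2,2,1)$. Both choices attain the bound.
\end{example}

These two domains, like $\Theta$, are defined by bounds on the work of blocks of consecutive customers. We leave open the problem of characterizing the systems of such bounds for which \eqref{opt: convex} has a solution.

\end{document}
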